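# Minimum-norm networks with two hidden layers generalize on every learnable relational schema

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational cognition covers much more than ranked lists, yet theories of how statistical learning gives rise to it have proceeded one task at a time. Here we determine which relational rules standard models can acquire from random examples. We consider any *schema*, meaning a family of $k$-place relations that is closed under renaming and deleting items. A learner *generalizes* if it reaches small hinge loss from a vanishing fraction of the $n^k$ item combinations, when training and test trials follow the same arbitrary distribution. First, we prove that minimum-norm ReLU networks with at least two hidden layers generalize on every schema on which any learner does. Second, one hidden layer has this property for $k=2$ and for no larger $k$. Third, for $k=2$, models with a fixed representation and a squared readout norm at most linear in the number of examples can generalize exactly when the schema is asymptotically a ranking. Finally, on linear orders the best such models need $\Theta(n^{5/3})$ examples, whereas a minimum-norm network with one hidden layer needs $\Theta(n\log^2 n)$. The network results concern near-global minimizers of the weight norm at unrestricted width, and not the dynamics of training.

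## 1 Introduction

A subject who meets $n$ individuals cannot observe all of their interactions, and must predict most of them from a few. This is possible because relations obey rules: dominance forms a hierarchy, category membership is an equivalence, and the enemy of an enemy is a friend. The ability to exploit such rules is widely regarded as a foundation of higher cognition [1]. It is unclear how much of it must be built in and how much follows from generic statistical learning.

Lippl *et al.* [2] addressed this question for transitive inference (TI). They showed analytically that norm minimization over a fixed, partly conjunctive representation produces a ranking of the items. In their simulations, networks that learned their representation (the "rich regime") generalized worse. They concluded that other relational tasks are needed to find the limits of statistical learning.

Later work has examined several such tasks. Kernel models with compositional structure are restricted to a form of additivity and fail on transitive equivalence, which rich networks solve in simulations [3]. Rich networks also have an advantage on same–different judgments [4], and the kernel analysis of TI has been extended to hierarchies with an exception [5]. These results leave open the general question of which relational rules a given learning principle can acquire.

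Mathematical logic supplies a benchmark. One combinatorial parameter, a higher-arity VC dimension, determines whether a family of relations can be compressed [6, 7] or completed from partial observations [8]. Relations for which it is bounded are approximately built from relations of lower arity [9]. The learners in this literature are given the family. It has not been known whether a generic network can match them.

Here we show that it can, when training and test trials share a distribution. A minimum-norm ReLU network with two hidden layers and unrestricted width learns from a vanishing fraction of all trials whenever any learner does. We then identify what is lost with one hidden layer and what is lost with a fixed representation. For relations between two items, models with fixed representations and controlled readout norm can generalize only on approximate rankings. TI is thus essentially the only task of its kind that these models can solve.

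## 2 Model setup

**Relations.** Fix $k\ge2$. A trial is a tuple $x\in[n]^k$ of items. It is presented as the concatenation $e(x)\in\mathbb R^{kn}$ of $k$ one-hot vectors. A relation is a map $R:[n]^k\to\{\pm1\}$. A **schema** $\mathcal S$ specifies a nonempty set $\mathcal S_n$ of relations for each $n$, and is closed under renaming and deleting items. Any collection of universally quantified laws with models of every size defines a schema. For TI, the schema consists of the renamings of the linear order, $R(i,j)=1$ if and only if $i<j$.

**Generalization.** A learner receives $m$ independent labeled trials from a distribution $D$ and returns a function $f:[n]^k\to\mathbb R$. As in [2], performance depends on the margin $R(x)f(x)$. We use the hinge loss

$$\operatorname{Loss}(f)=\mathbb E_{x\sim D}\,(1-R(x)f(x))_+,$$

which bounds the error rate from above. The number of examples that a learner **needs** is the least $m$ for which $\mathbb E\operatorname{Loss}(f)\le1/4$ for all $R\in\mathcal S_n$ and all $D$.

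A lookup table needs $O(n^k)$ examples. A learner **generalizes** on $\mathcal S$ if it needs $o(n^k)$. When $D$ is uniform, almost all test trials are then new combinations of items. A schema is **learnable** if some learner generalizes on it. That learner may know the schema and use unlimited computation.

**Rich learners.** A network with $L$ hidden layers computes

$$f(x)=W_{L+1}\,\phi(W_L\cdots\phi(W_1e(x))),\qquad \phi(t)=\max(t,0),$$

with arbitrary finite widths. A **rich learner** returns a network with margin at least one on every training trial, whose sum of squared weights is at most twice the infimum over all such networks. Our results hold however this network is selected. It knows nothing about the schema. This is the usual idealization of cross-entropy training with weak weight decay [10], and it is closely related to the implicit bias of gradient descent [11, 12].

**Fixed-representation learners.** For each $n$, such a learner has a representation $g$ with $\|g(x)\|\le1$, chosen before $R$ and $D$. It returns $f=\langle w,g\rangle$ with

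$$\|w\|^2\le Km,$$

where $K$ does not depend on $n$. The representation may have any dimension and may be tailored to the schema. Two standard kinds of model qualify.

- The first is any representation trained from zero for $m$ trials by the delta rule, with learning rate at most one. Each trial adds at most one to $\|w\|^2$.
- The second is a minimum-norm, ridge or least-squares gradient-flow readout, provided the Gram matrix of $g$ is at least $I/K$. This covers the exchangeable models of [2] with nonnegative similarities and a fixed conjunctivity factor $\alpha\in(0,1]$, including wide networks in the lazy regime.

A purely additive model that replays its data without limit is not covered. For $k=2$ and $0<\alpha<1$, our reference model is the partly conjunctive representation of [2],

$$g_\alpha(i,j)=\Big(\sqrt{\tfrac{1-\alpha}2}\,e_i,\ \sqrt{\tfrac{1-\alpha}2}\,e_j,\ \sqrt\alpha\,e_i\otimes e_j\Big),$$

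with the readout of least norm that has margin at least one on the training trials. We call it the **$\alpha$-model**. It has $K=1/\alpha$.

## 3 Results

### 3.1 Two hidden layers suffice for every learnable schema

A relation *shatters* a box $X_1\times\dots\times X_{k-1}$ if every sign pattern on the box equals $R(\cdot,z)$ for some item $z$. Its **dimension** is the largest $d$ for which it shatters a box with all sides of size $d$. This is the $\mathrm{VC}_{k-1}$ dimension [6].

**Theorem 1.** *Fix $k\ge2$ and $L\ge2$. For any schema, the following are equivalent.*

1. *The schema is learnable.*
2. *Its relations have bounded dimension.*
3. *Every rich learner with $L$ hidden layers generalizes on it.*

*More precisely, let $R$ have dimension less than $d$, and put $N=d^{k-1}$. For every $D$, a rich learner satisfies*

$$\mathbb E\operatorname{Loss}(f)\le C_{k,L}\sqrt{\frac{n^{k-\varepsilon}}m},\qquad \varepsilon=\begin{cases}1/(4N2^N+1),&L=2,\\ 1/(4N+1),&L\ge3.\end{cases}\tag{1}$$

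*Conversely, for each $d\ge4$ there is a schema of dimension less than $d$ on which every learner needs $\Omega(n^{k-k3^{k-1}/N})$ examples.*

The equivalence of the first two statements is essentially known [6–8]. The theorem adds that one standard model attains it for all schemas at once, always with a polynomial saving. With three hidden layers, the saving in the exponent is optimal for the hardest schema of each dimension, up to a factor depending only on $k$.

For intuition, note that transitivity forbids a pattern: $X>Y$ and $Y>Z$ never occur together with $Z>X$. Every relation of bounded dimension also omits patterns. We show that these yield approximate inference rules, in which the labels of some other trials determine the label of the current one. Once a few auxiliary items are fixed, each premise involves at most $k-1$ of the presented items. The first hidden layer can memorize such a premise cheaply, and one unit in the second layer can check that all premises hold.

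A small number of these rules accounts for most trials, and the remainder can be memorized. This gives a network of small norm for the whole relation. The learner need not find this particular network. It returns one of comparable or smaller norm, which is enough to force generalization.

### 3.2 One hidden layer suffices only for relations between two items

For $k=2$, each premise concerns one item and can be read directly from the input. For larger $k$, the extra layer is necessary. Consider the **chain schema**, whose relations are

$$R(x)=A(x_1,x_2)\,A(x_2,x_3)\cdots A(x_{k-1},x_k),\tag{2}$$

with $A$ an arbitrary sign matrix. If $A$ records friendship and enmity, $R$ says whether a chain of acquaintances ends in an ally.

**Theorem 2.** *(a) For $k=2$, a rich learner with one hidden layer generalizes on every learnable schema. It satisfies (1) with the exponent given for $L=2$.*

*(b) For each $k\ge3$, a rich learner with one hidden layer needs $\Theta(n^k)$ examples on the chain schema. With any fixed $L\ge2$ it needs $\Theta(n^2)$, which is optimal among all learners.*

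Both architectures can represent every relation, so the difference lies in their inductive biases. A depth separation for norm-controlled learning was previously obtained for continuous inputs [13]. Theorems 1 and 2 give the exact depth at which a network generalizes on all learnable schemas.

### 3.3 Fixed representations generalize only on approximate rankings

Let $k=2$. A relation is a **ranking** if there are scores $u,v$ such that $R(i,j)=1$ exactly when $u_i>v_j$. If $R(j,i)=-R(i,j)$ for distinct items, then $u+v$ serves as a single rank.

A **biconditional of size $t$** consists of disjoint $t$-item sets $X_+,X_-,Y_+,Y_-$ such that $R(i,j)=\sigma\tau$ for all $i\in X_\sigma$ and $j\in Y_\tau$.

**Theorem 3.** *For a schema with $k=2$, the following are equivalent.*

1. *Some fixed-representation learner generalizes on it.*
2. *Its biconditionals have bounded size.*
3. *Its relations differ from rankings on $o(n^2)$ trials, uniformly over $\mathcal S_n$.*
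4. *The $\alpha$-model generalizes on it for every fixed $\alpha\in(0,1)$.*

*If these statements fail, every fixed-representation learner needs $\Omega(n^2)$ examples.*

It was known that exchangeable models respond additively to new pairs [2, 3]. Theorem 3 does not assume exchangeability, and it provides the converse. As an example, sorting items into categories creates biconditionals of every size. Every fixed-representation learner therefore needs $\Omega(n^2)$ same–different judgments. A rich learner with one hidden layer needs only $O(n)$ (Appendix S1.6).

### 3.4 Representation learning saves a polynomial factor on linear orders

Fixed representations are at a disadvantage even on the schema that underlies TI.

**Theorem 4.** *On the schema of linear orders:*

*(a) Every fixed-representation learner needs $\Omega(n^{5/3})$ examples. For each fixed $\alpha\in(0,1)$, the $\alpha$-model needs $\Theta(n^{5/3})$.*

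*(b) A rich learner with one hidden layer needs $\Theta(n\log^2n)$ examples.*

*(c) Fix $\alpha\in(0,1)$ and let $n\log^2n\le m=o(n^{5/3})$. For all large $n$, there is a distribution on which the $\alpha$-model has expected error rate at least $c$, where $c>0$ is an absolute constant.*

By (a), no fixed-representation learner improves on the model of [2] by more than a constant factor. By (c), the shortfall of that model includes wrong choices, and is not just a matter of small margins. The difficult distributions compare items whose ranks differ by at most about $n^{2/3}$.

Near-linear bounds for learning orders were known for matrix algorithms that exploit a dyadic decomposition [14]. Part (b) uses this decomposition to give the exact rate for a generic network.

## 4 Discussion

We found three levels of relational generalization under norm minimization. Among two-place relations, fixed representations can acquire approximate rankings and nothing else. One learned hidden layer acquires every learnable two-place schema. Two learned hidden layers acquire every learnable schema of any arity.

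This bears on the search, proposed in [2], for relational abilities that require more than statistical learning. Suppose the evidence for such an ability is that subjects predict new combinations after seeing a vanishing fraction of them at random. Then no choice of schema can provide that evidence, because a generic network succeeds whenever success is possible. A diagnostic experiment must instead measure the rate of learning, or test on a different distribution than it trains on.

The classical TI protocol does the latter, since it trains on adjacent items and tests on distant ones. Our theorems do not cover that protocol and are consistent with the failures of rich networks reported in [2]. Read together, the two sets of results indicate that the value of representation learning depends on how the premises are selected.

Our analysis has other limitations. We have not shown that gradient descent reaches a near-minimal norm. The results are asymptotic in $n$, and we do not know whether the exponent for three hidden layers is attainable with two. Finally, the lower bounds are stated for the hinge loss, except in Theorem 4(c). They show that the average margin vanishes, which does not by itself exclude correct choices made with very low confidence.

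## S1 Mathematical companion

Positive constants $c,C$ may change between lines and depend only on $k,L,\alpha,K$. For functions of a trial, $\mathbb E$ is the uniform average over $[n]^k$, whereas $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ use unnormalized sums. The standard results (P1)–(P5) are stated in Appendix S2.1.

### S1.1 The cost of a function

The *cost* of a network is $\prod_l\|W_l\|_F$. Let $\|F\|_{(L)}$ be the infimal cost of computing $F$ on $[n]^k$ with $L$ hidden layers. Rescaling the layers equalizes their norms without changing the function or the cost. By the AM–GM inequality, a rich learner's cost is therefore at most $2^{(L+1)/2}$ times the infimal cost of fitting its training set.

Rescaling individual units shows that $\|F\|_{(1)}$ is the infimum of $\sum_t|a_t|\|w_t\|$ over representations $F(x)=\sum_ta_t\phi(w_t\cdot e(x))$. It thus obeys the triangle inequality. The constant function has $\|1\|_{(1)}\le\sqrt n$.

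Appending a unit weight gives $\|\phi(F)\|_{(L+1)}\le\|F\|_{(L)}$. Placing networks with equalized layers side by side gives

$$\|F+G\|_{(L)}\le2^{\frac{L+1}2}\max\big(\|F\|_{(L)},\|G\|_{(L)}\big),\qquad \Big\|\sum_{t=1}^Ta_t\phi(F_t)\Big\|_{(2)}\le T\|a\|_2\max_t\|F_t\|_{(1)}.\tag{S1}$$

Since $F=\phi(F)-\phi(-F)$, we also have $\|F\|_{(L+1)}\le C\|F\|_{(L)}$.

The first main ingredient is that a network never pays much more than a lookup table. A related bound for well-dispersed inputs appears in [15]. Our inputs overlap in an arbitrary pattern.

**Lemma S1.1 (memorization).** *If $F$ depends on only $j\ge1$ of the $k$ slots, then*

$$\|F\|_{(1)}\le C\Big(\sum_{y\in[n]^j}F(y)^2\Big)^{1/2}.$$

*Proof.* See Appendix S2.2. □

### S1.2 Cost controls the number of examples

Put $B_L(R)=\inf\{\|F\|_{(L)}^2:RF\ge1\text{ on }[n]^k\}$. Let $B^\alpha(R)$ be the least squared norm of a readout of $g_\alpha$ with margin at least one on all trials.

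**Lemma S1.2.** *A rich learner has $\mathbb E\operatorname{Loss}(f)\le C\sqrt{B_L(R)/m}$. The $\alpha$-model has $\mathbb E\operatorname{Loss}(f)\le2\sqrt{B^\alpha(R)/m}$.*

*Proof.* A function with margin one everywhere fits every training set. The returned network therefore has cost at most $C\sqrt{B_L(R)}$, and the returned readout has norm at most $\sqrt{B^\alpha(R)}$. Both have zero training loss. Apply (P1). □

For lower bounds, we choose $H\ne0$ with $RH\ge0$ and set $D=|H|/\|H\|_1$. Then

$$\operatorname{Loss}(f)\ge1-\langle H,f\rangle/\|H\|_1.\tag{S2}$$

**Lemma S1.3.** *Let $R\in\mathcal S_n$ and let $H$ be as above.*

*(a) If $|\sum_xH(x)\phi(w\cdot e(x))|^2\le V\|w\|^2$ for all $w$, then a rich learner with one hidden layer needs at least $c\|H\|_1^2/V$ examples.*

*(b) If $\|\sum_xH(x)g(\pi x)\|^2\le V$ for some permutation $\pi$ of the items, then a fixed-representation learner using $g$ needs at least $c\|H\|_1^2/V$ examples.*

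*(c) If $\mathcal S_n$ realizes every sign pattern on a set $E$ of trials, then every learner needs more than $|E|/2$ examples.*

*Proof.* (a) Apply Lemma S1.1 to the function equal to $R$ on the training trials and zero elsewhere. It shows that the returned network has cost at most $C\sqrt m$. Hence $\langle H,f\rangle\le C\sqrt{mV}$, and (S2) applies.

(b) Rename $R$ and $H$ by $\pi$. Cauchy–Schwarz gives $\langle H,f\rangle\le\sqrt{KmV}$, and (S2) applies.

(c) Let $D$ be uniform on $E$, and choose the labels on $E$ uniformly at random. The label of an unseen trial is independent of $f$, so its expected loss is at least one. If $m\le|E|/2$, the expected loss is at least $1/2$. □

### S1.3 Bounded dimension implies small cost

A *cylinder intersection* is a product $G=Q_1\cdots Q_k$ of $\{0,1\}$-valued functions in which $Q_l$ ignores slot $l$. The $Q_l$ are the premises of Section 3.1. By Lemma S1.1,

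$$G=\phi\Big(\sum_lQ_l-(k-1)\Big),\qquad\Big\|\sum_lQ_l-(k-1)\Big\|_{(1)}\le Cn^{(k-1)/2}.\tag{S3}$$

For $k=2$, $G$ is the indicator of a rectangle. It is then a single first-layer unit with weight norm at most $\sqrt{2n}$.

Approximation by lower-arity relations was established qualitatively in [9]. We need the following quantitative statement, which we prove directly.

**Lemma S1.4 (inference rules).** *Let $R$ have dimension less than $d$, and put $N=d^{k-1}$. Let $s\ge0$ be a function with $\mathbb Es\ge\eta>0$.*

*(a) If $s\le1$, some cylinder intersection $G$ has $|\mathbb E[sRG]|\ge(\eta/4)^N$.*

*(b) If $\mathbb Es^2\le1$, some cylinder intersection $G$ has $|\mathbb E[sRG]|\ge(\eta/6)^{N2^N}$.*

*Proof.* See Appendix S2.3. □

We combine these rules by a boosting argument, in the spirit of [16].

**Lemma S1.5.** *Let $R$ have dimension less than $d$, and let $\varepsilon$ be as in (1). Then $B_L(R)\le Cn^{k-\varepsilon}$. For $k=2$, the bound for $L=2$ also holds for $L=1$.*

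*Proof.* **Case $L=2$.** Put $\eta=6n^{-\varepsilon}$ and $\delta=(\eta/6)^{N2^N}$, so that $\delta^{-4}=n^{1-\varepsilon}$. For a function $f$, write $s=(1-Rf)_+$ and $\Phi(f)=\mathbb Es^2$. Start from $f=0$, where $\Phi=1$, and repeat two steps.

First, replace $f$ by $\lambda f$, where $\lambda\in[0,1]$ minimizes $\Phi(\lambda f)$. Shrinking the new $f$ cannot lower $\Phi$, so differentiation gives $\mathbb E[sRf]\ge0$. Since $sRf=s-s^2$, it follows that $\mathbb Es\ge\Phi(f)$.

Second, stop if $\Phi(f)<\eta$. Otherwise Lemma S1.4(b) gives a cylinder intersection $G$ and a sign $\tau$ with $\tau\mathbb E[sRG]\ge\delta$. Add $\tau\delta G$ to $f$. The new value of $\Phi$ is at most

$$\mathbb E(s-\tau\delta RG)^2\le\Phi(f)-\delta^2.$$

The process stops with at most $\delta^{-2}$ terms, each with a coefficient of size at most $\delta$. By (S1) and (S3),

$$\|f\|_{(2)}\le C\delta^{-2}n^{(k-1)/2}=Cn^{(k-\varepsilon)/2}.\tag{S4}$$

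The function $f+Rs$ has margin at least one everywhere, and Lemma S1.1 gives $\|Rs\|_{(1)}\le C\sqrt{\eta n^k}$. Together with (S1), this proves the claim. For $k=2$ each $G$ is a single unit, so $\|f\|_{(1)}\le\delta^{-1}\sqrt{2n}$. The claim then holds for $L=1$ as well.

**Case $L\ge3$.** Put $\eta=4n^{-\varepsilon}$ and $\delta=(\eta/4)^N$. Again $\delta^{-4}=n^{1-\varepsilon}$. Define

$$\psi(t)=\int_0^t\min(r_+,1)\,dr,\qquad\Phi(f)=\mathbb E\,\psi(1-Rf),\qquad s=\psi'(1-Rf)\in[0,1].$$

Start from $f=0$, where $\Phi=1/2$. While $\mathbb Es\ge\eta$, add $\tau\delta G$ as supplied by Lemma S1.4(a). Because $\psi'$ is 1-Lipschitz, each step lowers $\Phi$ by at least $\delta^2/2$. There are at most $\delta^{-2}$ steps, so (S4) holds again.

A third hidden layer clips $f$ to $[-1,1]$:

$$\bar f=\phi(f+1)-\phi(f-1)-1,\qquad\|\bar f\|_{(3)}\le Cn^{(k-\varepsilon)/2}.$$

We have $|R-\bar f|\le2s$ and $\mathbb Es^2\le\mathbb Es<\eta$. Lemma S1.1 therefore gives $\|R-\bar f\|_{(1)}\le C\sqrt{\eta n^k}$. Hence $\|R\|_{(L)}\le Cn^{(k-\varepsilon)/2}$. □

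**Proof of Theorems 1 and 2(a).** Lemmas S1.2 and S1.5 give (1), including its extension to $k=2$ and $L=1$. Thus statement 2 of Theorem 1 implies statement 3, which implies statement 1.

Suppose that the dimension is unbounded. Given $n$, put $t=\lfloor n/k\rfloor$ and take a relation that shatters a box of very large side $d\ge n$. Choose pairwise disjoint $t$-item subsets of its $k-1$ sides. Each pattern on the smaller box has $2^{d^{k-1}-t^{k-1}}\ge kt$ extensions to the larger box, and these are realized by different items. Any $t$ patterns on the smaller box can therefore be realized by $t$ distinct items outside its sides.

After deleting and renaming items, we find that $\mathcal S_n$ realizes all patterns on a fixed set of $t^k$ trials. By Lemma S1.3(c), the schema is not learnable. This completes the equivalence, and Theorem 2(a) follows.

For the last assertion of Theorem 1, put $t=\lfloor d/2\rfloor\ge d/3$. Take the schema of relations whose positive trials contain no product of $k$ sets of size $t$. Its dimension is less than $d$. Indeed, if a box of side $d$ were shattered, a sub-box of side $t$ would be entirely positive for at least $2^{d-t}\ge t$ items.

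Select each trial independently with probability $p=n^{-k/t^{k-1}}$. The expected number of forbidden products is at most $n^{kt}p^{t^k}=1$. Deleting one trial from each shows that some set $E$ with $|E|\ge pn^k-1$ contains none. Every subset of $E$ is the positive set of a relation in the schema. Lemma S1.3(c) gives the bound. □

### S1.4 One hidden layer cannot exploit the chain schema

We use the identity

$$\phi(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega,\tag{S5}$$

together with $\int_0^\infty\min(a/\omega^2,b)\,d\omega=2\sqrt{ab}$.

**Proof of Theorem 2(b).** The hard instance adapts a classical multilinear form [17]. Let $n'$ be the largest power of two not exceeding $n$. On the first $n'$ items, let $A$ be the Kronecker product of a Hadamard matrix of order $n'/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This matrix has zero row and column sums and operator norm $\sqrt{2n'}$. Extend it arbitrarily to the other items. Let $H=R$ on $[n']^k$ and $H=0$ elsewhere.

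Consider a unit with weights $w=(u_1,\dots,u_k)$. Put $\chi_l=\exp(\mathrm i\omega u_l)$ entrywise, and restrict all vectors and matrices to the first $n'$ items. Then

$$\sum_xH(x)\exp\big(\mathrm i\omega\,w\cdot e(x)\big)=\chi_1^\top A\operatorname{diag}(\chi_2)A\cdots\operatorname{diag}(\chi_{k-1})A\chi_k.$$

The right side is unchanged if we subtract the all-ones vector from $\chi_1$ and $\chi_k$. Its modulus is therefore at most $(2n')^{(k-1)/2}\min(n',\omega^2\|w\|^2)$. Moreover, $H$ is orthogonal to constants and to functions of one slot. By (S5),

$$\Big|\sum_xH(x)\phi(w\cdot e(x))\Big|\le Cn^{k/2}\|w\|.$$

Since $\|H\|_1\ge(n/2)^k$, Lemma S1.3(a) gives the lower bound $cn^k$. Lemmas S1.1 and S1.2 give the matching upper bound.

For $L\ge2$, write any chain relation as

$$R(x)=\sum_{\sigma\in\{\pm1\}^{k-1}}\sigma_1\cdots\sigma_{k-1}\,\phi\Big(\sum_{l<k}\mathbf 1\{A(x_l,x_{l+1})=\sigma_l\}-(k-2)\Big).$$

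Each indicator depends on two slots and so has cost $O(n)$. By (S1), $B_L(R)\le Cn^2$, and Lemma S1.2 applies.

Finally, fix an item $z$ and set $A(\cdot,z)=1$. The trials $(i,j,z,\dots,z)$ with $i,j\ne z$ can then carry arbitrary labels. By Lemma S1.3(c), every learner needs $\Omega(n^2)$ examples. □

### S1.5 Fixed representations and rankings

**Lemma S1.6.** *Let $k=2$ and $n\ge2$. If $R$ differs from a ranking on $\Delta$ trials, then $B^\alpha(R)\le Cn^{4/3}(n+\Delta)^{1/3}$.*

*Proof.* Number the items by decreasing first-slot score. The ranking is then positive exactly when $i\le h_j$, for some integers $0\le h_j\le n$. For $1\le b\le n$, put $f(i,j)=(h_j+\frac12-i)/b$. This additive function is a readout of squared norm at most $Cn^3/b^2$.

Let $s=(1-Rf)_+$. Where $R$ agrees with the ranking, $s\le1$, and $s$ is nonzero on at most $3nb$ such trials. Elsewhere $s\le2n/b$. Storing $Rs$ in the conjunctive weights gives margin one everywhere, so

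$$B^\alpha(R)\le C\big(nb+(n+\Delta)n^2/b^2\big).$$

Choose $b=(n(n+\Delta)/2)^{1/3}$. □

**Proof of Theorem 3.** *(1 ⇒ 2).* We average over renamings, as is common in lower bounds for kernels (see, e.g., [18]). If the biconditionals are unbounded, $\mathcal S_n$ contains one of size $t=\lfloor n/4\rfloor$. Let $H=R$ on its $4t^2$ trials and $H=0$ elsewhere.

Match $X_+$ with $X_-$ and $Y_+$ with $Y_-$. Let $\pi$ swap each matched pair independently with probability $1/2$. Then

$$\sum_xH(x)g(\pi x)=\sum_{a,b=1}^t\sigma_a\tau_b\,z_{ab},$$

where $\sigma_a,\tau_b$ are independent random signs and each fixed vector $z_{ab}$ is a signed sum of four values of $g$. The expected squared norm is $\sum_{a,b}\|z_{ab}\|^2\le16t^2$. By Lemma S1.3(b), the learner needs $\Omega(n^2)$ examples.

*(2 ⇒ 3).* Let $T$ count the quadruples $(i,i',j,j')$ with $R(i,j)=R(i',j')=1$ and $R(i,j')=R(i',j)=-1$. If these quadruples contained a product of four sets of size $4t$, then disjoint $t$-item subsets of its sides would form a biconditional. By (P3), $T=o(n^4)$ uniformly over $\mathcal S_n$.

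Put $U_i=\{j:R(i,j)=1\}$, and number the items so that $|U_1|\ge\dots\ge|U_n|$. Let $h_j$ count the positive entries in column $j$. Compare $R$ with the ranking that is positive when $i\le h_j$.

In column $j$, some number $t_j$ of rows $i\le h_j$ are negative, and equally many rows $i'>h_j$ are positive. Each such pair has $i<i'$ and $j\in U_{i'}\setminus U_i$. Also $|U_{i'}\setminus U_i|\le|U_i\setminus U_{i'}|$ whenever $i<i'$. Hence

$$\sum_jt_j^2\le\sum_{i<i'}|U_{i'}\setminus U_i|\le\sum_{i<i'}\sqrt{|U_{i'}\setminus U_i|\,|U_i\setminus U_{i'}|}\le n\sqrt T.$$

The number of disagreements is $2\sum_jt_j\le2nT^{1/4}=o(n^2)$.

*(3 ⇒ 4 ⇒ 1).* The first implication follows from Lemmas S1.6 and S1.2. The second holds because the $\alpha$-model is a fixed-representation learner. □

### S1.6 Linear orders

**Proof of Theorem 4(a).** The upper bound follows from Lemma S1.2 and Lemma S1.6 with $\Delta=0$. For the lower bound, put $b=\lfloor n^{2/3}\rfloor$. Let $q_i=\min(i,n+1-i)/n$ on $[n]$, and let $q_i=0$ for all other integers. Define

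$$H(i,j)=\operatorname{sign}(j-i)\,q_iq_j\,\mathbf 1\{|i-j|\le b\}.$$

Then $\|H\|_1\ge cnb$ for large $n$, and $\|H\|_2^2\le2nb$. Because $q$ is $1/n$-Lipschitz, the row sums $h_i=q_i\sum_{t=1}^b(q_{i+t}-q_{i-t})$ satisfy $|h_i|\le2b^2/n$. Thus $\|h\|_2^2\le4b^4/n\le4nb$.

Put $\hat g(i,j)=\frac12(g(i,j)-g(j,i))$, and let $\pi$ be a uniform permutation. Since $H$ is antisymmetric,

$$\sum_{i,j}H(i,j)g(\pi i,\pi j)=2\sum_{i<j}H(i,j)\hat g(\pi i,\pi j).$$

Each summand on the right depends only on the unordered pair $\{i,j\}$. Averaging over $\pi$ makes the similarities exchangeable. For distinct $i,j,j'$, the numbers

$$\kappa_s=\mathbb E_\pi\|\hat g(\pi i,\pi j)\|^2,\qquad\kappa_o=\mathbb E_\pi\langle\hat g(\pi i,\pi j),\hat g(\pi i,\pi j')\rangle$$

do not depend on the items and lie in $[-1,1]$. Disjoint pairs have expected similarity zero, because swapping the items in one pair reverses its sign. Therefore

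$$\mathbb E_\pi\Big\|\sum_{i<j}H(i,j)\hat g(\pi i,\pi j)\Big\|^2=\Big(\frac{\kappa_s}2-\kappa_o\Big)\|H\|_2^2+\kappa_o\|h\|_2^2\le7nb.$$

Lemma S1.3(b) gives the lower bound $cnb$. □

**Proof of Theorem 4(b).** Let $X_1,X_2,\dots$ be disjoint sets of items, and likewise $Y_1,Y_2,\dots$. For independent random signs $\sigma_a$, the indicator of $\bigcup_aX_a\times Y_a$ is the expectation of

$$\Big(\sum_a\sigma_a\mathbf 1_{X_a}(i)\Big)\Big(\sum_a\sigma_a\mathbf 1_{Y_a}(j)\Big).$$

This product is a signed sum of four rectangles, so the indicator has $\|\cdot\|_{(1)}\le4\sqrt{2n}$. In particular, equivalence relations have $B_1=O(n)$, as used in Section 3.3.

Now split the pairs $i<j$ by the first binary digit at which $i-1$ and $j-1$ differ. This writes $\mathbf 1\{i<j\}$ as a sum of $\lceil\log_2n\rceil$ such indicators. Hence $B_1(R)\le Cn\log^2n$, and Lemma S1.2 gives the upper bound.

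For the lower bound, let $H(i,j)=1/(j-i)$ for $i\ne j$, with zero diagonal. Then $\|H\|_1\ge cn\log n$, and $H$ has operator norm at most $\pi$ by (P4). For a unit with weights $w=(u,v)$, put $a_i=\exp(\mathrm i\omega u_i)-1$ and $b_j=\exp(\mathrm i\omega v_j)-1$. By (S5),

$$\phi(u_i+v_j)=\phi(u_i)+\phi(v_j)-\frac1\pi\int_0^\infty\frac{\operatorname{Re}(a_ib_j)}{\omega^2}\,d\omega.$$

Summed against $H$, the first two terms have size at most $\pi\sqrt n(\|u\|+\|v\|)$. For the third, $|a^\top Hb|\le\pi\min(4n,\omega^2\|w\|^2)$, so it contributes at most $4\sqrt n\|w\|$. Lemma S1.3(a) applies with $V=Cn$. □

Theorem 4(c) is proved in Appendix S2.4.

## S2 Detailed mathematical analysis

### S2.1 Prerequisites

**(P1)** On $m$ inputs of norm $\sqrt k$, networks with $L$ hidden layers and cost at most $M$ have Rademacher complexity at most $(\sqrt{2(L+1)\ln2}+1)M\sqrt{k/m}$, whatever their widths [19, Theorem 1]. Readouts of norm at most $M$ from features of norm at most one have complexity at most $M/\sqrt m$. For a 1-Lipschitz loss, the expected supremum of test loss minus training loss is at most twice the expected complexity [20, Chapter 26].

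**(P2)** A polynomial $Z$ of degree at most $r$ in independent uniform bits satisfies $\mathbb EZ^4\le9^r(\mathbb EZ^2)^2$ [21, Bonami lemma]. By Hölder's inequality, $\mathbb E|Z|\ge3^{-r}(\mathbb EZ^2)^{1/2}$.

**(P3)** For every $\gamma>0$ and $t$, and all large $n$, each subset of $[n]^4$ of size at least $\gamma n^4$ contains a product of four sets of size $t$ [22].

**(P4)** The matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$ (Hilbert's inequality [23]).

**(P5)** A bipartite graph with $b$ vertices on each side has an $r$-regular spanning subgraph if every two sets $X,Y$ on opposite sides span at least $r(|X|+|Y|-b)$ edges (Ore's theorem [24]).

### S2.2 Memorization

**Proof of Lemma S1.1.** Unused slots can be given zero weight. It therefore suffices to treat $j=k$, for each $k\ge1$.

The functions $\pm\phi(w\cdot e(\cdot))$ with $\|w\|\le1$ have a compact convex hull, whose members satisfy $\|\cdot\|_{(1)}\le1$. We must show that this hull contains a Euclidean ball of radius $c$ about zero. By the separation theorem, it suffices to find, for every $H\ne0$, a vector $w\ne0$ with

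$$\Big|\sum_xH(x)\phi(w\cdot e(x))\Big|\ge c\|H\|_2\|w\|.\tag{S6}$$

Define $a_{l,i}=(\sum_{x:x_l=i}H(x)^2)^{1/2}$, so that $\|a\|^2=k\|H\|_2^2$. Assign each trial $x$ to a slot $l$ that minimizes $a_{l,x_l}$. The trials assigned to some slot, say slot $k$, carry at least a fraction $1/k$ of $\|H\|_2^2$. Let $\mu_i$ be the sum of $H(x)^2$ over these trials with $x_k=i$. Then $\mu_i\le a_{k,i}^2$.

For independent uniform $\xi_{l,i}\in\{0,1\}$, where $l<k$, put

$$Z_i=\sum_{x:x_k=i}H(x)\,\phi\Big(a_{k,i}-\sum_{l<k}a_{l,x_l}\xi_{l,x_l}\Big).$$

Each summand depends on $k-1$ bits, and different summands use different sets of bits. So $Z_i$ has degree at most $k-1$, and the Walsh character of the bits of $x$ occurs only in the summand of $x$.

If $x$ is assigned to slot $k$, any active bit silences the unit. Its summand is then $H(x)a_{k,i}\prod_{l<k}(1-\xi_{l,x_l})$, whose top Walsh coefficient is $\pm2^{1-k}H(x)a_{k,i}$. By Parseval's identity,

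$$\mathbb E_\xi Z_i^2\ge4^{1-k}a_{k,i}^2\mu_i\ge4^{1-k}\mu_i^2.$$

By (P2), some choice of $\xi$ has $\sum_i|Z_i|\ge6^{1-k}\|H\|_2^2/k$. Let $I$ be the set of items with $Z_i>0$ or the set with $Z_i<0$, whichever carries at least half of this sum.

Set $w_{l,i}=-a_{l,i}\xi_{l,i}$ for $l<k$, and $w_{k,i}=a_{k,i}\mathbf 1\{i\in I\}$. This unit is silent when $x_k\notin I$. The left side of (S6) therefore equals

$$\Big|\sum_{i\in I}Z_i\Big|\ge\frac{6^{1-k}}{2k}\|H\|_2^2.$$

Since $\|w\|\le\sqrt k\|H\|_2$, this proves (S6). □

### S2.3 Omitted patterns yield inference rules

**Proof of Lemma S1.4.** Put $\bar s=\min(s,1)$, and let $\delta$ be the maximum of $|\mathbb E[sRG]|$ over cylinder intersections $G$. In both cases $\delta\le1$.

Draw independent uniform items $z$ and $y_{l,a}$, for $l<k$ and $a\in[d]$. List the $N$ cells $(y_{1,a_1},\dots,y_{k-1,a_{k-1}})$ as $y^1,\dots,y^N$, in a fixed order of their indices.

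For every outcome $y$, some pattern $P(y)\in\{\pm1\}^N$ differs from $(R(y^j,z'))_{j\le N}$ for all items $z'$. If the items within each slot are distinct, this holds because the box is not shattered. Otherwise two cells coincide, and we give them opposite signs.

Conditionally on all other variables, the $d$ items of a slot are independent and identically distributed. Applying Jensen's inequality once for each slot $l<k$ gives

$$\mathbb E_{y,z}\prod_{j=1}^N\bar s(y^j,z)\ge(\mathbb E\bar s)^N.$$

Fix a pattern $P$ such that the event $P(y)=P$ carries at least a fraction $2^{-N}$ of this expectation. Put $M_j(x)=\mathbf 1\{R(x)=P_j\}$ and

$$p_j=\mathbb E_{y,z}\Big[\mathbf 1\{P(y)=P\}\prod_{i\le j}M_i(y^i,z)\prod_{i>j}\bar s(y^i,z)\Big].$$

Then $p_0\ge(\mathbb E\bar s/2)^N$. Also $p_N=0$, because the pattern $P(y)$ never occurs. Next define

$$\Gamma_j(x)=\mathbb E_{y,z}\Big[\mathbf 1\{P(y)=P\}\prod_{i<j}M_i(y^i,z)\prod_{i>j}\bar s(y^i,z)\ \Big|\ (y^j,z)=x\Big].$$

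The trial $(y^j,z)$ is uniform, so $\mathbb E[\bar s\,\Gamma_j]=p_{j-1}$ and $\mathbb E[M_j\Gamma_j]=p_j$.

We claim that $\Gamma_j$ is an average of cylinder intersections. Fix all variables other than the $k$ that form $(y^j,z)$. Each factor becomes a $[0,1]$-valued function of $x$ that ignores a slot. The first factor ignores slot $k$. For $i\ne j$, the factor of cell $i$ ignores any slot in which the indices of cells $i$ and $j$ differ. Group the factors by an ignored slot, and write each group $Q$ as $\int_0^1\mathbf 1\{Q>t\}\,dt$. This proves the claim.

Since $-P_jR=1-2M_j$ and $s\ge\bar s$, it follows that

$$\delta\ge\mathbb E[s(1-2M_j)\Gamma_j]\ge p_{j-1}-2\,\mathbb E[sM_j\Gamma_j].\tag{S7}$$

(a) Here $s=\bar s\le1$, so (S7) gives $p_{j-1}\le\delta+2p_j$. Iterating from $p_N=0$ gives $p_0\le2^N\delta$. Thus $\delta\ge(\eta/4)^N$.

(b) Cauchy–Schwarz and (S7) give $p_{j-1}\le\delta+2\sqrt{p_j}$. By induction, $p_{N-j}\le9\delta^{2^{1-j}}$ for $1\le j\le N$. Hence $\delta\ge(p_0/9)^{2^{N-1}}$.

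Moreover $s\le\sqrt{\bar s}\max(s,1)$, so Cauchy–Schwarz gives $\eta^2\le2\mathbb E\bar s$. Therefore $p_0/9\ge(\eta/2)^{2N}/9\ge(\eta/6)^{2N}$, and $\delta\ge(\eta/6)^{N2^N}$. □

### S2.4 Errors of the partly conjunctive model on linear orders

**Proof of Theorem 4(c).** Put $b=\lfloor m/n\rfloor$, $J=\lfloor(n/b-1)/2\rfloor$ and $\rho=10^{-5}$. Then $m\sim2Jb^2$, $b\ge\log^2n-1$ and $\sqrt b=o(J)$.

**The distribution.** Split the first $(2J+1)b$ items into consecutive groups of size $b$. For $l\le2J$, *block* $l$ consists of the $b^2$ trials comparing groups $l$ and $l+1$, with the odd-numbered group in the first slot. Odd blocks have label $+1$ and even blocks have label $-1$. Let $D$ spread mass $1-\rho$ uniformly over the odd blocks and mass $\rho$ uniformly over the even blocks.

**The sample.** Draw $m+1$ trials. With probability $1-o(1)$, all of the following hold.

1. Each odd block contains at least $b^2/2$ distinct training trials.
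2. Each even block contains between $\rho b^2$ and $3\rho b^2$ distinct training trials, of which at most $3\rho^2b^2$ are drawn more than once.
3. In each block, the bipartite graph of distinct training trials has a regular spanning subgraph containing at least a third of its edges.

The expected fractions of distinct trials tend to $1-e^{-2(1-\rho)}$ in odd blocks and $1-e^{-2\rho}$ in even blocks. The expected fraction of repeated trials in an even block is at most $2\rho^2+o(1)$. A Chernoff bound for the number of draws in a block, followed by the bounded-differences inequality, gives properties 1 and 2 with failure probability $O(e^{-cb^2})$ per block.

For property 3, condition on the edge density $p\ge\rho$ of a block. Its graph is then uniformly distributed. Since $|X||Y|\ge b(|X|+|Y|-b)$, (P5) applies with $r=\lfloor pb/2\rfloor$ provided that all $X,Y$ with $|X|+|Y|>b$ span at least $p|X||Y|/2$ edges.

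If the smaller of $X,Y$ has size $t$, the larger has size above $b/2$ and omits fewer than $t$ vertices. There are at most $2(b+1)^{2t}$ such pairs. By the Chernoff bound for sampling without replacement, each fails with probability at most $e^{-\rho tb/16}$. The sum over $t\ge1$ and over all blocks is $o(1)$.

**The solution.** On unseen trials, the $\alpha$-model outputs $u_i+v_j$, where $u,v$ minimize

$$\frac2{1-\alpha}\big(\|u\|^2+\|v\|^2\big)+\frac1\alpha\sum s(i,j)^2,\qquad s(i,j)=\big(1-R(i,j)(u_i+v_j)\big)_+.\tag{S8}$$

The sum runs over distinct training trials. Compare with $u\equiv1$, $v\equiv0$, and use $n=o(Jb^2)$. For large $n$, this gives

$$\sum s^2\le13\rho Jb^2,\qquad\|u\|^2+\|v\|^2\le CJb^2.$$

Let $r_l$ be the mean over group $l$ of $u$ if $l$ is odd, and of $-v$ if $l$ is even. Then $\|r\|^2\le CJb$. The mean of $R(i,j)(u_i+v_j)$ over the regular subgraph of block $l$ is exactly $r_l-r_{l+1}$.

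Define a distribution $\nu$ on training trials. Choose block $l$ with probability $q_l=\min(l,2J+1-l)/(J(J+1))$, and then choose a uniform edge of its regular subgraph. The even blocks have total probability $1/2$. Summation by parts gives

$$\sum_lq_l(r_l-r_{l+1})\le\|r\|\,\frac{\sqrt{2J+1}}{J^2}\le\frac{C\sqrt b}J=o(1).$$

Hence $\mathbb E_\nu s\ge1-o(1)$.

A trial has $\nu$-mass at most $6/(Jb^2)$ in an odd block and at most $3/(\rho Jb^2)$ in an even block. The odd and even blocks thus contribute at most $78\rho$ and $39$, respectively, to $\mathbb E_\nu s^2$. Let $E$ be the set of training trials in even blocks with $s>1$. By Cauchy–Schwarz,

$$1-o(1)\le\sqrt{78\rho}+\tfrac12+\sqrt{39\,\nu(E)}.$$

So $\nu(E)\ge1/624$ for large $n$. Repeated trials in even blocks have total mass at most $9\rho$. Hence at least $(1/624-9\rho)\rho Jb^2/3\ge c\,m$ trials were drawn exactly once and have $s>1$, where $c>0$ is absolute.

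**Leaving one trial out.** Deleting such a trial removes its term from (S8). The removed term is at least as large at the new minimizer as at the old one, as one sees by adding the two optimality inequalities. The model trained on the other $m$ draws therefore has $s>1$ on this trial, and so misclassifies it.

The $m+1$ draws are exchangeable. The expected fraction misclassified when left out thus equals the expected error rate after $m$ examples, and it is bounded below by a positive absolute constant. □
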